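# Finite-Sample False Discovery Rate Control for Quantile Association Networks under Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study simultaneous tests of independence for all $p(p-1)/2$ pairs of outcomes, based on quantile contingency tables whose cut points are chosen independently of the test data. We construct a randomized procedure whose false discovery rate (FDR) is at most $\alpha$ for every sample size $n$, every $p$ and every joint distribution, when there are no covariates or the conditional quantiles are known. We then show that this guarantee has almost no asymptotic cost. Suppose that the tables have fixed size and margins bounded away from zero, that $p\to\infty$ with $\log p=O(n^{1/40})$, and that the mean squared association over all pairs tends to zero. With probability tending to one, the procedure returns exactly the Benjamini–Hochberg (BH) discoveries at a random level, which can be placed arbitrarily close to $\alpha$. The association condition holds in every network with $o(p^2)$ edges. Nothing is assumed about degrees, signal strengths or dependence beyond pairs. Under the same conditions, BH itself is asymptotically valid outside a set of levels of vanishing measure, although its false discovery proportion need not concentrate. The results extend, with asymptotic FDR control, to conditional quantiles estimated on a separate sample at rate $o\{(n\log(np))^{-1/4}\}$, provided the conditional densities are bounded.

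## 1. Introduction

A network of associations among outcomes $Y_1,\ldots,Y_p$ is commonly inferred by testing every pair and applying the procedure of Benjamini and Hochberg (1995). The test statistics share subjects and variables, so their dependence is governed by the unknown joint distribution. Liu (2013) and Cai and Liu (2016) proved asymptotic FDR control for partial correlations and correlations. Xie and Li (2016) treated nonlinear associations and covariates through quantile contingency tables. These analyses restrict the dependence so that the number of false rejections concentrates. Xie and Li, for instance, take $p$ polynomial in $n$ and require the squared maximum degree to be negligible relative to the number of strong edges.

Three difficulties remain. First, a gene co-expression network may have hubs, large modules or only a few detectable edges. Second, pairwise independence does not imply independence of triples or quadruples. We show that concentration can therefore fail even when every vertex has degree one. Third, an asymptotic guarantee gives no error bound at the sample size in hand.

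General results on dependent tests do not settle the problem. The correction of Benjamini and Yekutieli (2001) is valid under any dependence, but here it divides the level by about $2\log p$. Uncorrected BH can exceed its level even for Gaussian statistics (Dobriban, 2026; Lei, 2026). For jointly Gaussian null statistics, Wei (2026) bounds its FDR by a multiple of $\alpha\log(1/\alpha)$, and Shang and Guo (2026) give dimension-free bounds under decaying correlations. Conditional calibration (Fithian and Lei, 2022; Lee and Ren, 2024) gives exact control, but requires a known conditional joint law of the statistics under each null. The method of Nguyen and Fithian (2025) requires a known dependency graph for the $p$-values.

We construct a procedure that controls the FDR in finite samples for every joint distribution, when there are no covariates or the conditional quantiles are known. If the mean squared association vanishes, then under conditions on the table margins and the growth of $p$, it returns the BH discoveries at a random level just below $\alpha$ with probability tending to one. To our knowledge, no earlier method for association networks has both properties.

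There are two main ideas. For each null pair, one can select from the subjects a *twin sample* that has the same distribution as the original sample and is independent of the tested table given its margins. This permits exact calibration without a model. In addition, strong dependence among many test statistics forces many pairs to be strongly associated. Those pairs are discovered, and they limit the range of the BH threshold. This leads to a deterministic bound on the cost of calibration.

We build on the e-BH procedure of Wang and Ramdas (2022), compound e-values (Ignatiadis et al., 2024) and conditional calibration. Our normalizing quantity resembles the FDR estimator of Luo et al. (2024). One step uses the standard monotonicity argument for step-up tests (Benjamini and Yekutieli, 2001; Blanchard and Roquain, 2008). Counting violations of monotonicity and averaging over the level also appear, for the Gaussian global null, in Wei (2026, Theorem 3.4).

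Section 2 defines the procedure and Section 3 gives its properties. Section 4 presents the example without concentration. Section 5 treats estimated conditional quantiles, and Section 6 discusses limitations. All proofs are in the appendices.

## 2. Method

Write $[D]=\{1,\ldots,D\}$, $a\vee b=\max(a,b)$ and $a\wedge b=\min(a,b)$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $\mu(v)$ is the mean of a function $v$ under a law $\mu$. Let $\mathbb H$ be the set of pairs $f=(i,j)$ with $1\le i<j\le p$, and let $q=|\mathbb H|$. For $D\ge2$, put $d=(D-1)^2$ and let $G$ be the survival function of $\chi^2_d$.

### 2.1. Quantile Tables and Twin Samples

We observe $n+b$ independent copies of $(\boldsymbol X,\boldsymbol Y)$, where $\boldsymbol X$ holds the covariates, if any. The first $n$ subjects form the *test sample*, and the other $b$ form a *reserve*. Let
$$-\infty=\hat Q_{i,0}\le \hat Q_{i,1}(\boldsymbol x)\le\cdots\le\hat Q_{i,D-1}(\boldsymbol x)\le\hat Q_{i,D}=\infty$$
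be cut points that are prespecified or fitted on a separate sample. We condition on them until Section 5. Define labels by
$$A_{ki}=s\quad\text{if}\quad \hat Q_{i,s-1}(\boldsymbol X_k)<Y_{ki}\le \hat Q_{i,s}(\boldsymbol X_k).$$
The label vectors are independent with a common law $\pi$ on $[D]^p$. Their empirical law in the test sample is $\hat\mu$.

A *table* is a probability vector $o$ on $[D]^2$. With margins $o_1,o_2$ and the convention $0/0=0$, define
$$\gamma(o)=\left(\frac{o(s,t)-o_1(s)o_2(t)}{\{o_1(s)o_2(t)\}^{1/2}}\right)_{s,t},\qquad T(o)=n\|\gamma(o)\|^2,\qquad P(o)=G\{T(o)\}.$$
Thus $T$ is Pearson's statistic. It differs from the statistic of Xie and Li (2016) in using external cut points and observed margins. For a law $\mu$ on $[D]^p$, let $\mu_i$ be its $i$th margin and $\mu_f$ its table for the pair $f$. Its *mean squared association* is
$$\Gamma(\mu)=q^{-1}\sum_{f\in\mathbb H}\|\gamma(\mu_f)\|^2.$$

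If $\mu$ is the empirical law of $n$ label vectors and $f=(i,j)$, let $\mathsf H_f(\mu)$ be the law of the table obtained by permuting the $j$th labels uniformly at random. This hypergeometric law depends only on $\mu_i$ and $\mu_j$. The exact permutation $p$-value $P_f^*$ is the probability that $T(O)\ge T(\hat\mu_f)$ when $O\sim\mathsf H_f(\hat\mu)$.

**Twin sample.** For a pair $f$, draw a table $\tilde o\sim\mathsf H_f(\hat\mu)$. From the list of all $n+b$ subjects, take the first $n\tilde o(s,t)$ who fall in cell $(s,t)$, for each cell. Keep their entire label vectors, and call the resulting empirical law $\tilde\mu^{(f)}$. The twin *fails* if some cell has too few subjects.

**Reweighting.** If $\mu_f$ has no empty cell, we can impose any table $o$ on the pair $f=(i,j)$ by setting
$$\mu[f\to o](z)=\mu(z)\,\frac{o(z_i,z_j)}{\mu_f(z_i,z_j)},\qquad z\in[D]^p.$$
This describes how all the other statistics respond to a change in one table.

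### 2.2. False Discovery Rate Control Procedure

For a null set $\mathbb H_0\subseteq\mathbb H$, the false discovery proportion of a rejection set $\mathcal R$ is $\mathrm{FDP}=|\mathcal R\cap\mathbb H_0|/(|\mathcal R|\vee1)$, and $\mathrm{FDR}=\mathsf E(\mathrm{FDP})$.

Let $P_{(1)}\le\cdots\le P_{(q)}$ be the ordered values of $P(\mu_f)$. At level $a$, BH makes
$$R_a(\mu)=\max\big(\{r:P_{(r)}\le ar/q\}\cup\{0\}\big)$$
rejections. Denote its rejection set on the test sample by $\mathcal R_a$. Since $R_a$ is discontinuous, we also use the smoothed rejection fraction
$$\rho_K(\mu)=\frac1q\left[1\vee\max_{1\le r\le q} r\left\{1\wedge\frac{ar}{qP_{(r)}}\right\}^{K}\right]\ \ge\ \frac{R_a(\mu)\vee1}{q}.\tag{1}$$

Fix $\alpha\in(0,1)$ and a small $\eta>0$. Put
$$\ell=\log n\cdot\log(np),\qquad L(\mu)=\log q\wedge\Gamma(\mu)^{-1/34}.$$
If $\mu_f$ has no empty cell and $T(o)\vee T(\mu_f)\le\ell$, define
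$$w_f(o;\mu)=\frac{I\{P(o)\le e^{\eta}a\rho\}}{\rho},\qquad\text{where }\rho=\rho_{L(\mu)^2}(\mu[f\to o]).\tag{2}$$
Otherwise set $w_f(o;\mu)=0$. For an empirical law $\mu$, let
$$c_f(\mu)=\mathsf E_{O\sim\mathsf H_f(\mu)}\,w_f(O;\mu),\qquad \bar c(\mu)=q^{-1}\sum_{f\in\mathbb H}c_f(\mu).$$
The quantity $c_f/q$ mimics the contribution that $f$ would make to the FDR of BH if it were null. Finally, define
$$E_f=e^{-\eta}\,\frac{w_f(\hat\mu_f;\tilde\mu^{(f)})}{\bar c(\tilde\mu^{(f)})}+\frac q\alpha\, I\left\{P_f^*\le\frac{(1-e^{-\eta})\alpha}{q}\right\}.\tag{3}$$
The first term is zero if the twin fails or its denominator vanishes. The second term handles very strong associations.

**Algorithm 1: Twin-calibrated BH.**

1. Draw $U\sim\mathrm{Unif}(0,1)$ independently of everything else, and set $a=\alpha e^{-(3+U)\eta}$.
2. Compute the BH set $\mathcal R_a$.
3. For each $f\in\mathcal R_a$, draw a twin and compute $E_f$.
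4. Return the largest $\hat{\mathcal R}\subseteq\mathcal R_a$ such that $E_f\ge q/(\alpha|\hat{\mathcal R}|)$ for all $f\in\hat{\mathcal R}$.

The property in Step 4 is preserved under unions, so a largest set exists. It may be empty.

## 3. Finite-Sample and Asymptotic Properties

Define
$$\Delta=\max_{f=(i,j)\in\mathbb H_0}\ \max_{s,t}\left|\log\frac{\pi_f(s,t)}{\pi_i(s)\pi_j(t)}\right|,$$
where cells with $\pi_i(s)\pi_j(t)=0$ are omitted and an empty maximum is zero. Without covariates, the null $Y_i\perp\!\!\!\perp Y_j$ gives $\Delta=0$ for any cut points. The null $Y_i\perp\!\!\!\perp Y_j\mid\boldsymbol X$ gives $\Delta=0$ when the cut points are the true quantiles of continuous conditional distributions.

**Theorem 1.** *Let $n,p,D\ge2$ and $b\ge0$, and let $\pi$ be arbitrary. If $\Delta=0$, Algorithm 1 satisfies*
$$\mathrm{FDR}\le\alpha.$$
*In general, $\mathrm{FDR}\le\alpha e^{2\varepsilon}+2/n$, where $\varepsilon=n\Delta^2/2+\Delta\{2n\log(nq)\}^{1/2}$. Both bounds hold conditionally on $a$.*

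Theorem 1 does not rely on the chi-square approximation. To study power, we let $n\to\infty$, allow $p$, $b$ and $\pi$ to depend on $n$, and use three conditions.

C1. $D$ is fixed, and $\pi_i(s)\ge u_0$ for all $i,s$ and some constant $u_0>0$.

C2. $p\to\infty$, $\log p=O(n^{1/40})$ and $b\ge n^{2/3}$.

C3. $\Gamma(\pi)\to0$.

Condition C1 is natural for quantile cells. Condition C2 allows $p$ to exceed every power of $n$ and the reserve to be a vanishing fraction of the sample. We have not optimized its exponents.

Since $\|\gamma(o)\|^2\le D-1$, Condition C3 holds whenever $\Delta\to0$ and there are $o(p^2)$ non-null pairs. It allows empty networks, vertices of degree $p-1$, modules of any size $o(p)$, and also dense networks of weak associations. It excludes a factor that strongly affects a fixed fraction of the outcomes. None of the conditions involves the joint law of three or more labels.

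The key result concerns a fixed data set and has no sampling assumption.

**Theorem 2.** *Fix $D$, $u>0$, $\eta>0$ and $a_0\in(0,e^{-\eta}]$. Let $n,p\to\infty$ with $\log p=O(n^{1/40})$. Let $\mu$ be any sequence of empirical laws of $n$ label vectors with $\min_{i,s}\mu_i(s)\ge u$ and $\Gamma(\mu)\to0$. Then, uniformly in $a\in[a_0,e^{-\eta}]$,*
$$\bar c(\mu)\le e^\eta a+o(1).$$

To see why, move one table along a ray away from its observed position. Every other root statistic is then approximately a convex function of the distance moved. A pair can therefore drop below a threshold only if it was above that threshold at the start. By a Bessel inequality, most tables have little influence on most of those pairs. The rejection count is thus nearly monotone along rays, which is the property that makes BH valid under positive dependence.

**Theorem 3.** *Under Conditions C1–C3, for every fixed $\alpha\in(0,1)$ and $\eta>0$,*
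$$\mathsf P(\hat{\mathcal R}=\mathcal R_a)\to1.$$
*In particular, $\mathsf P(\mathcal R_{\alpha e^{-4\eta}}\subseteq\hat{\mathcal R}\subseteq\mathcal R_\alpha)\to1$.*

The theorem asserts equality of the rejection sets, so it is informative even when there are only a few discoveries. Together with Theorem 1, it also gives a guarantee for uncorrected BH.

**Corollary 1.** *Assume C1–C3 and $\Delta\{n\log(np)\}^{1/2}\to0$. Let $\mathrm{FDR}_{\rm BH}(a)$ be the FDR of $\mathcal R_a$ at a nonrandom level $a$. Then*
$$\int_0^1\{\mathrm{FDR}_{\rm BH}(a)-a\}_+\,da\to0.$$
*Hence BH has FDR at most $a+o(1)$ outside a set of levels of vanishing Lebesgue measure. At the random level in Algorithm 1, it has FDR at most $\alpha+o(1)$.*

## 4. A Sparse Network without Concentration

Corollary 1 cannot be proved by a law of large numbers for the FDP. To show this, we use the classical parity construction of pairwise independent variables.

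Let $U_1,\ldots,U_r$ be independent uniform signs, and put $m=2^r-1$. For each nonempty $S\subseteq[r]$ and $l\in\{1,2\}$, let
$$Y_{S,l}=V_{S,l}\prod_{j\in S}U_j,$$
where the $V_{S,l}$ are independent $\mathrm{Unif}(0,1)$ variables, independent of the signs. There are $p=2m$ outcomes, each uniform on $(-1,1)$. Two of them are dependent exactly when they share the same $S$, so the network is a perfect matching. Take $D=2$ and cut at zero.

**Proposition 1.** *Fix $a\in(0,1)$. If $r\to\infty$ sufficiently slowly, then C1–C3 hold with $b=\lceil n^{2/3}\rceil$, $\Delta=0$, and BH at level $a$ satisfies*
$$\mathsf P(0<\mathrm{FDP}<1/2)\to0,\qquad \liminf\mathsf P(\mathrm{FDP}\ge1/2)\ge1-e^{-a/2}.$$
*The same two conclusions hold for the procedure of Xie and Li (2016) with sample medians.*

The example satisfies Conditions C1–C4 of Xie and Li (2016). The assertion $\mathrm{FDP}/\alpha\to1$ in their Theorem 3 therefore needs a further assumption. The proof of their Lemma 3 sets a fourth-order moment to zero when one variable is independent of each of the other three separately. That step fails here.

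## 5. Extension to Estimated Conditional Quantiles

Let $\mathbb H_0=\{(i,j):Y_i\perp\!\!\!\perp Y_j\mid\boldsymbol X\}$, and fix $0=\tau_0<\cdots<\tau_D=1$. Let $Q_{i,s}(\boldsymbol x)$ be the conditional $\tau_s$-quantile of $Y_i$. The noncrossing estimates $\hat Q_{i,s}$ may come from any method applied to the separate sample. Define
$$\delta_n^2=\max_{i}\max_{1\le s<D}\mathsf E_{\boldsymbol X}\big[\{\hat Q_{i,s}(\boldsymbol X)-Q_{i,s}(\boldsymbol X)\}^2\big].$$

C4. The conditional densities of $Y_i$ given $\boldsymbol X$ are uniformly bounded, and $\delta_n=o_p[\{n\log(np)\}^{-1/4}]$.

Some restriction is unavoidable in conditional independence testing with continuous covariates (Shah and Peters, 2020). The fourth-root rate arises from a product of two estimation errors, as in that paper and in Petersen and Hansen (2021).

**Corollary 2.** *Under C4, Algorithm 1 satisfies $\limsup_{n\to\infty}\mathrm{FDR}\le\alpha$, with no condition on the network. If also C2 holds and $|\mathbb H_0|/q\to1$, the conclusions of Theorem 3 and Corollary 1 hold.*

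## 6. Discussion

Under C1–C3, the logarithmic correction for arbitrary dependence is asymptotically unnecessary for association networks. It can be dropped while keeping a finite-sample guarantee that remains valid when those conditions fail.

There are three main limitations. First, Algorithm 1 takes polynomial time for fixed $D$, but it is much more expensive than BH, and we have not studied its power numerically. The convergence established by our proof is slow. Second, Corollary 1 does not prove validity of uncorrected BH at each prescribed level. The random level avoids points where a tiny perturbation causes a large jump in the rejection count. Third, when C3 fails, Theorem 1 still applies, but we do not claim agreement with BH.

## Appendix A. Proofs of the Theorems

Constants $C,c>0$ may change between lines and depend only on the fixed parameters. We use the chi-square bounds
$$\log G(t)=-t/2+O\{\log(2+t)\},\qquad \left|\frac{d}{dv}\log G(v^2)\right|\le C(1+v).\tag{A.1}$$
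We also use Hoeffding's (1963) inequality. If $S$ is a sum of $m$ independent variables in an interval of length $B$, or of $m$ draws without replacement from such an interval, then $\mathsf P(S-\mathsf ES\ge t)\le\exp\{-2t^2/(mB^2)\}$.

**Coordinates.** Suppose that all margins of $\mu$ are at least $u$. Choose $\xi_i:[D]\to\mathbb R^{D-1}$ with $\mu(\xi_i)=0$ and $\mu(\xi_i\xi_i')=I$. Then $\|\xi_i\|^2\le1/u$. For $f=(i,j)$, put $\psi_f=\xi_i\otimes\xi_j$ and $Z_f=n^{1/2}\mu(\psi_f)$. Each table with margins $\mu_i,\mu_j$ has a unique representation
$$o_x(s,t)=\mu_i(s)\mu_j(t)\{1+n^{-1/2}x'\psi_f(s,t)\},\qquad x\in\mathbb R^d.\tag{A.2}$$
Moreover, $T(o_x)=\|x\|^2$ and $\mu_f=o_{Z_f}$.

We regard $R_a$ and $\rho_K$ also as functions of a vector $y$ of root statistics $T^{1/2}$, whose ordered coordinates are $y_{(1)}\ge\cdots\ge y_{(q)}\ge0$. The following lemmas are proved in Appendix B.

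**Lemma 1.** *Let $a\ge a_0$, $K\ge1$, $0\le\delta\le1/2$ and $\zeta\ge0$, and let $L$ exceed a constant depending on $a_0$ and $D$. Suppose that $\rho_K(y)\ge e^{-L}$. If, for each $r\in[q]$ with $r\ge q\rho_K(y)$, at least $(1-\delta)r$ coordinates of $y^*$ are at least $(y_{(r)}\wedge2\sqrt L)-\zeta$, then*
$$\rho_K(y^*)\ge\rho_K(y)\exp\{-CK(\delta+\zeta\sqrt L)\}.$$
*If instead the coordinates of $y$ and $y^*$ differ by at most $\zeta$ after truncation at $2\sqrt L$, then $|\log\{\rho_K(y^*)/\rho_K(y)\}|\le CK\zeta\sqrt L$.*

**Lemma 2.** *Let $\mu$ be an empirical law with margins at least $u$, and let $o_W\sim\mathsf H_f(\mu)$.*

*(i) For all $t>0$, $\mathsf P(\|W\|^2\ge t)\le2D^2\exp(-2u^2t/D^2)$.*

*(ii) Suppose that $\ell^3=o(n)$. The support points $x$ with $\|x\|^2\le\ell$ belong to disjoint sets $\mathcal C_x$ of diameter $O(n^{-1/2})$ such that, uniformly,*
$$\mathsf P(W=x)\le\{1+o(1)\}\int_{\mathcal C_x}\varphi,$$
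*where $\varphi$ is the standard Gaussian density on $\mathbb R^d$.*

**Lemma 3.** *Suppose that the log density ratio of two laws is bounded in absolute value by $\Delta$. Let $V\in[0,M]$ be a function of $n$ independent draws and of auxiliary independent randomness. Its expectations under the two laws satisfy $\mathsf E_1V\le e^\varepsilon\mathsf E_2V+M/(nq)$, with $\varepsilon$ as in Theorem 1.*

**Lemma 4.** *Suppose that $R_{a_0}(y)\vee1\ge qe^{-L}$, and let $K_0>0$. Outside a set of $v\ge\log a_0$ of Lebesgue measure at most $2L/K_0$, the level $a=e^v$ satisfies $\rho_K(y)=\{R_a(y)\vee1\}/q$ for all $K\ge K_0$.*

### Proof of Theorem 1

Fix $a$, and regard a twin as drawn for every pair. Step 4 of the algorithm gives
$$\mathrm{FDP}\le\frac\alpha q\sum_{f\in\mathbb H_0}\left(E_f\wedge\frac q\alpha\right).\tag{A.3}$$
We may assume $\Delta<\infty$. Fix $f=(i,j)\in\mathbb H_0$.

Generate the data as follows. Draw the cells $(A_{ki},A_{kj})$ independently from $\pi_f$. Independently, for each cell of positive probability, draw an infinite *stack* of independent label vectors from $\pi$ conditioned on that cell. Give the $l$th subject in a cell the $l$th vector of its stack.

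Generate $\tilde o$ as the table of
$$B_k=(A_{ki},A_{\sigma(k)j}),\qquad k\le n,$$
where $\sigma$ is an independent uniform permutation. Let $\mu^\circ$ be the empirical law obtained by taking the first $n\tilde o(s,t)$ vectors from each stack. It equals $\tilde\mu^{(f)}$ whenever the twin does not fail. Thus $E_f\le E_f^\circ$, where $E_f^\circ$ is (3) computed from $\mu^\circ$. The variable $E_f^\circ$ depends only on the first $n$ cells, $\sigma$ and the stacks.

Let $\mathsf P_0$ be the law under which those $n$ cells are drawn from $\pi_i\otimes\pi_j$, with the stacks unchanged. Given any $\sigma$, the $B_k$ are then independent with law $\pi_i\otimes\pi_j$. This has two consequences under $\mathsf P_0$.

* The law $\mu^\circ$ is the empirical law of $n$ independent draws from $\pi[f\to\pi_i\otimes\pi_j]$, where cells of probability zero are ignored.
* The permutation $\sigma$ is independent of $(B_k)$ and the stacks. Hence, given $\mu^\circ$, the observed table $\hat\mu_f$ has law $\mathsf H_f(\mu^\circ)$.

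Put $v_f=c_f/\bar c$, with $v_f=0$ if $\bar c=0$. Then $\sum_fv_f(\mu)\le q$ for every $\mu$. The second consequence and the validity of $P_f^*$ give
$$\mathsf E_0E_f^\circ\le e^{-\eta}\,\mathsf E_0v_f(\mu^\circ)+1-e^{-\eta}.\tag{A.4}$$

If $\Delta=0$, then $\mathsf P_0=\mathsf P$, and $\mu^\circ$ has the same distribution as $\hat\mu$. Summing (A.4) gives
$$\sum_{f\in\mathbb H_0}\mathsf EE_f\le e^{-\eta}\,\mathsf E\sum_fv_f(\hat\mu)+(1-e^{-\eta})q\le q.$$
Together with (A.3), this proves the first claim.

For general $\Delta$, two applications of Lemma 3 give
$$\mathsf E\left(E_f\wedge\frac q\alpha\right)\le e^\varepsilon\mathsf E_0E_f^\circ+\frac1{n\alpha},\qquad \mathsf E_0v_f(\mu^\circ)\le e^\varepsilon\mathsf Ev_f(\hat\mu)+\frac1n.$$
By (A.3) and (A.4), $\mathrm{FDR}\le\alpha e^{2\varepsilon}+(1+\alpha e^\varepsilon)/n$. This proves the second claim when $\alpha e^\varepsilon\le1$. Otherwise that claim is trivial. $\square$

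### Proof of Theorem 2

Write $L=L(\mu)$, $\Gamma=\Gamma(\mu)$ and $K=L^2$. The assumptions imply
$$L\to\infty,\qquad L=o(\ell),\qquad \ell^{35}=o(n),\qquad p^{-1}+\Gamma\le CL^{-34}.\tag{A.5}$$
Call $f$ *active* if $\|Z_f\|^2\le\ell$. Other pairs have $c_f=0$. All estimates below are uniform in $a$ and in active $f$.

*Step 1: Linearization.* Let $\Sigma_{hf}=\mu(\psi_h\psi_f')$, so that $\|\Sigma_{hf}\|\le C_1$ for a constant $C_1$. Define
$$y_h(x)=\|Z_h+\Sigma_{hf}(x-Z_f)\|,\qquad \varrho_f(x)=\rho_K\{(y_h(x))_{h\in\mathbb H}\}.$$
Let $\|x\|^2\le4\ell$ and $\nu=\mu[f\to o_x]$. By (A.2), the density of $\nu$ relative to $\mu$ is
$$1+n^{-1/2}(x-Z_f)'\psi_f+O(\ell/n).$$
For $h=(k,l)$, the array $\nu_h-\nu_k\otimes\nu_l$ has zero margins. Orthogonal expansion therefore gives
$$\sum_{s,t}\frac{\{\nu_h(s,t)-\nu_k(s)\nu_l(t)\}^2}{\mu_k(s)\mu_l(t)}=\|\nu(\psi_h)-\nu(\xi_k)\otimes\nu(\xi_l)\|^2.$$
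The margins of $\nu$ and $\mu$ differ by $O(\sqrt{\ell/n})$. Consequently,
$$T(\nu_h)^{1/2}=\{1+O(\sqrt{\ell/n})\}\{y_h(x)+O(\ell/\sqrt n)\}.\tag{A.6}$$

*Step 2: A lower bound on the rejection fraction.* We claim that
$$\varrho_f(x)\ge e^{-L}\quad\text{for }\|x\|^2\le4\ell,\qquad\text{and}\qquad R_a(\mu)\vee1\ge qe^{-L}.\tag{A.7}$$
This is immediate if $L=\log q$. Otherwise $\Gamma=L^{-34}$. The pairs with $\|Z_h\|\le(3C_1+1)\sqrt\ell$ contribute only $O(\ell/n)=o(\Gamma)$ to $\Gamma$. Since $\|\gamma\|^2\le D-1$, the remaining pairs number at least $q\Gamma/(2D)\ge qe^{-L}$. Each of them has $y_h(x)\ge\sqrt\ell$ and $\|Z_h\|\ge\sqrt\ell$. As $G(\ell)\le a_0/q$, BH rejects all of them, which proves (A.7).

*Step 3: Reduction to a Gaussian integral.* Let $x$ be a support point with $\|x\|^2\le\ell$, and let $x^*\in\mathcal C_x$. Apply Lemma 1 with $\zeta=C\ell/\sqrt n$. By (A.6) and (A.7),
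$$\rho_K(\mu[f\to o_x])=\{1+o(1)\}\varrho_f(x^*).$$
Also, $G(\|x\|^2)=\{1+o(1)\}G(\|x^*\|^2)$ by (A.1).

Let $\mathbb B=\{x:\|x\|^2\le4L\}$. Lemma 2(ii) now shows that, for some $\kappa=e^\eta a\{1+o(1)\}$,
$$c_f\le\{1+o(1)\}J_f+o(1),\qquad J_f=\int_{\mathbb B}\frac{I\{G(\|x\|^2)\le\kappa\varrho_f(x)\}}{\varrho_f(x)}\,\varphi(x)\,dx.\tag{A.8}$$
Here the part of the integral outside $\mathbb B$ was bounded by $e^LG(4L)=o(1)$. Since $G(\|x\|^2)$ is uniform under $\varphi$, we also have the crude bound
$$J_f\le\int_0^1(e^L\wedge\kappa/v)\,dv\le CL.\tag{A.9}$$

*Step 4: Most pairs have little influence.* Let $\Lambda$ be the largest eigenvalue of the Gram matrix under $\mu$ of all coordinates $\xi_{jt}$. Bounding it by the Frobenius norm gives $\Lambda^2\le p(D-1)+2q\Gamma$. For every function $v$,
$$\sum_{j,t}\mu(v\xi_{jt})^2\le\Lambda\,\mu(v^2).$$
Take $v$ to be a coordinate of $\psi_h$ multiplied by $\xi_{is}$, and sum over that coordinate, $i$ and $s$. By (A.5), for every $h$,
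$$q^{-1}\sum_f\|\Sigma_{hf}\|^2\le C\Lambda/p\le CL^{-17}.$$
Say that $f$ *influences* $h$ if $\|\Sigma_{hf}\|>L^{-4}$. Each $h$ is then influenced by at most $CqL^{-9}$ pairs. If $f$ does not influence $h$, then
$$|y_h(x)-y_h(x^*)|\le\zeta_0:=4L^{-7/2}\qquad\text{for }x,x^*\in\mathbb B.\tag{A.10}$$

Rank all pairs by decreasing $\|Z_h\|$, breaking ties arbitrarily. Put
$$S_f=\sum_h\frac{I(f\text{ influences }h)}{\operatorname{rank}(h)\vee qe^{-L}}.$$
Since $\sum_{k\le q}(k\vee qe^{-L})^{-1}\le L+2$, the average of $S_f$ is at most $CL^{-8}$.

Call an active pair *regular* if $S_f\le L^{-6}$ and $\operatorname{rank}(f)\ge qL^{-2}$. By Markov's inequality, at most $CqL^{-2}$ active pairs are not regular. By (A.8) and (A.9), they contribute $o(1)$ to $\bar c$. For a regular $f$ and every $r\in[q]$ with $r\ge qe^{-L}$,
$$f\text{ influences at most }L^{-6}r\text{ of the }r\text{ highest-ranked pairs.}\tag{A.11}$$

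*Step 5: Regular pairs with many rejections.* Suppose that $f$ is regular and that the maximum of $\varrho_f$ on $\mathbb B$, attained at $x_0$, is at least $L^{-3}$. By (A.11), $f$ influences at most $qL^{-6}$ pairs in total. This is at most $L^{-3}r$ for every $r\ge q\varrho_f(x_0)$.

Apply Lemma 1 with $\delta=L^{-3}$ and $\zeta=\zeta_0$. It gives $\varrho_f(x)\ge(1-C/L)\varrho_f(x_0)$ throughout $\mathbb B$. Hence
$$J_f\le\{1+o(1)\}\kappa.\tag{A.12}$$

*Step 6: The other regular pairs have small statistics.* Let $\mathbb F$ be the set of regular $f$ with $\varrho_f<L^{-3}$ on $\mathbb B$. Take $f\in\mathbb F$, of rank $k\ge qL^{-2}$. By (A.11), at least $k/2$ pairs $h$ have $\|Z_h\|\ge\|Z_f\|$ and are not influenced by $f$. These satisfy $y_h(0)\ge(1-L^{-4})\|Z_f\|$. Since $\varrho_f(0)<L^{-3}<k/(2q)$, it follows that
$$G\{(1-L^{-4})^2\|Z_f\|^2\}>ak/(2q).$$
By (A.1), $\|Z_f\|^2\le2.3\log(q/k)+C$. Therefore
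$$\max_{f\in\mathbb F}\|Z_f\|^2\le4.6\log L+C,\qquad q^{-1}\sum_{f\in\mathbb F}\|Z_f\|\le C.\tag{A.13}$$
In particular, $Z_f\in\mathbb B$.

The integrand of $J_f$ vanishes unless $G(\|x\|^2)\le2L^{-3}$. For large $L$, this requires $\|x\|^2\ge5\log L$. On that region, $\|Z_f\|\le0.97\|x\|$.

*Step 7: Near monotonicity along rays.* Let $f\in\mathbb F$ and $x^*\in\mathbb B$, and let $x$ lie on the segment from $Z_f$ to $x^*$. We claim that
$$\varrho_f(x^*)\ge(1-C/L)\varrho_f(x).\tag{A.14}$$
Fix $r\ge q\varrho_f(x)\ge qe^{-L}$, and let $v$ be the $r$th largest value of $y_h(x)$.

If the $r$ highest-ranked pairs all have $\|Z_h\|\ge v$, then (A.10) and (A.11) show that at least $(1-L^{-6})r$ of them have $y_h(x^*)\ge v-\zeta_0$.

Otherwise, every pair with $\|Z_h\|\ge v$ has rank less than $r$. Consider $r$ pairs with $y_h(x)\ge v$. If one of them has $y_h(x^*)<v-\zeta_0$, then $f$ influences it, and convexity of $y_h$ forces $\|Z_h\|=y_h(Z_f)\ge v$. By (A.11), there are at most $L^{-6}r$ such pairs.

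In both cases the hypothesis of Lemma 1 holds with $\delta=L^{-6}$ and $\zeta=\zeta_0$. This proves (A.14).

*Step 8: Integration.* For $f\in\mathbb F$, use polar coordinates $x=Z_f+s\theta$, with $s>0$ and $\|\theta\|=1$. Put $t=\|x\|$. Where $t^2\ge5\log L$, the variable $s$ is an increasing function of $t$ on each ray, and
$$s\le t+\|Z_f\|,\qquad \frac{ds}{dt}\le\left(1-\frac{\|Z_f\|^2}{t^2}\right)^{-1/2}.$$
Thus, on this region,
$$dx\le\left(1+\frac{C\|Z_f\|}{\sqrt{\log L}}\right)t^{d-1}\,dt\,d\theta.$$
Under the measure $(2\pi)^{-d/2}e^{-t^2/2}t^{d-1}\,dt\,d\theta$, the direction $\theta$ is uniform and $v=G(t^2)$ is independently uniform on $(0,1)$.

Fix a ray, and write $\varrho(v)$ for the value of $\varrho_f$ on it. Let $\mathcal V$ be the set of $v\in[G(4L),G(5\log L)]$ with $v\le\kappa\varrho(v)$. If $\mathcal V$ is nonempty, continuity gives a largest element $v^*$. A smaller $v$ lies farther along the ray, so (A.14) gives $\varrho(v)\ge(1-C/L)v^*/\kappa$ on $\mathcal V$. Hence $\int_{\mathcal V}dv/\varrho(v)\le\kappa/(1-C/L)$, and
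$$J_f\le\{1+o(1)\}\,\kappa\left(1+\frac{C\|Z_f\|}{\sqrt{\log L}}\right).$$
Average this bound over $\mathbb F$ using (A.13). Combining it with (A.8), (A.12) and Step 4 gives $\bar c(\mu)\le e^\eta a+o(1)$. $\square$

### Proof of Theorem 3

For every fixed $c>0$, $e^{-c\ell}$ is eventually smaller than any negative power of $np$. We may therefore take union bounds over polynomially many events of such probability. Steps 1 and 2 hold simultaneously, on an event that does not involve $a$ and has probability tending to one.

*Step 1: The required twins exist.* By Hoeffding's inequality, every entry of every $\hat\mu_h$ is within $\sqrt{\ell/n}$ of the corresponding entry of $\pi_h$. The map $\gamma$ is Lipschitz on tables with margins at least $u_0/2$. For a large constant $C_2$, every pair with $T(\hat\mu_f)\le\ell$ therefore belongs to the nonrandom set
$$\mathbb W=\{f:\|\gamma(\pi_f)\|\le C_2\sqrt{\ell/n}\}.$$

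For $f\in\mathbb W$, all entries of $\pi_f$ are at least $u_0^2/2$. Lemma 2(i) gives $T(\tilde o)\le\ell$. Both the test count and the requested twin count in each cell are thus $n\pi_f(s,t)+O(\sqrt{n\ell})$. By Hoeffding's inequality, the reserve has at least $u_0^2b/4$ subjects in each cell. Since $b/\sqrt{n\ell}\to\infty$, the twin exists. Its table for $f$ has no empty cell, and it differs from the test sample in $O(\sqrt{n\ell})$ subjects.

It follows that $\mu=\hat\mu$ and all $\mu=\tilde\mu^{(f)}$, $f\in\mathbb W$, have margins at least $u_0/2$ and satisfy
$$|\Gamma(\mu)^{1/2}-\Gamma(\pi)^{1/2}|\le C\sqrt{\ell/n}=o\{(\log q)^{-17}\}.$$
Since $L(\mu)^{-17}=(\log q)^{-17}\vee\Gamma(\mu)^{1/2}$, we have $L(\tilde\mu^{(f)})\sim\hat L:=L(\hat\mu)\sim L(\pi)\to\infty$, uniformly in $f\in\mathbb W$. Theorem 2 holds for arbitrary sequences, so it also applies uniformly. With $a_0=\alpha e^{-4\eta}$, it gives
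$$\max_{f\in\mathbb W}\bar c(\tilde\mu^{(f)})\le e^\eta a+o(1).\tag{A.15}$$

*Step 2: Reweighting a twin recovers the observed statistics.* Use the stacks from the proof of Theorem 1. Fix $f\in\mathbb W$, one of its stacks, a pair $h$ and a cell of $h$. Let $M_m$ be the number of the first $m$ stack vectors that fall in this cell, minus its expectation. Hoeffding's inequality gives
$$|M_{m'}-M_m|\le\{(m'-m)\ell\}^{1/2}\qquad\text{for all }0\le m<m'\le n.$$

Suppose that the test sample uses $m$ vectors from this stack and the twin uses $\tilde m$. Both numbers are of order $n$, and $|m-\tilde m|=O(\sqrt{n\ell})$. The contributions of this stack to the chosen cell probability under $\hat\mu$ and under $\tilde\mu^{(f)}[f\to\hat\mu_f]$ differ by
$$n^{-1}\left|M_m-\frac m{\tilde m}M_{\tilde m}\right|\le Cn^{-1}\{(n\ell)^{1/4}\ell^{1/2}+\ell\}\le C(\ell/n)^{3/4}.$$
All root statistics under these two laws therefore differ by at most $\zeta=C(\ell^3/n)^{1/4}$.

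By (A.7), $R_{a_0}(\hat\mu)\vee1\ge qe^{-\hat L}$. Put $K_f=L(\tilde\mu^{(f)})^2$. Since $\ell^{5/2}\zeta\to0$, Lemma 1 gives, uniformly in $f\in\mathbb W$ and $a$,
$$\rho_{K_f}(\tilde\mu^{(f)}[f\to\hat\mu_f])=\{1+o(1)\}\rho_{K_f}(\hat\mu).\tag{A.16}$$

*Step 3: Smoothing has no effect at the random level.* Write $R=R_a(\hat\mu)$. The variable $\log a$ is uniform on an interval of length $\eta$, independently of the data and the twins. Apply Lemma 4 with $K_0=\hat L^2/2$. With conditional probability at least $1-4/(\eta\hat L)$,
$$\rho_{K_f}(\hat\mu)=(R\vee1)/q\qquad\text{for all }f\in\mathbb W.\tag{A.17}$$

*Step 4: Every BH discovery is retained.* Let $f\in\mathcal R_a$, so that $R\ge1$. If $T(\hat\mu_f)>\ell$, Lemma 2(i) gives $P_f^*=o(1/q)$, and thus $E_f\ge q/\alpha$.

Otherwise $f\in\mathbb W$. Since $P(\hat\mu_f)\le aR/q$, equations (A.16) and (A.17) show that the indicator in (2) equals one. Hence $w_f(\hat\mu_f;\tilde\mu^{(f)})=\{1+o(1)\}q/R$. The denominator in (3) is positive, because $\hat\mu_f$ has positive probability under $\mathsf H_f(\tilde\mu^{(f)})$. By (A.15) and $a\le\alpha e^{-3\eta}$,
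$$E_f\ge\{1-o(1)\}\frac{q}{e^{2\eta}aR}\ge\frac q{\alpha R}$$
for large $n$. The whole set $\mathcal R_a$ therefore satisfies Step 4 of Algorithm 1. $\square$

### Proof of Corollary 1

Fix $\alpha$ and $\eta$, and let $\mathcal I=[\alpha e^{-4\eta},\alpha e^{-3\eta}]$. Theorem 1 gives, uniformly in $a\in\mathcal I$,
$$\mathrm{FDR}_{\rm BH}(a)\le\alpha+o(1)+\mathsf P(\hat{\mathcal R}\ne\mathcal R_a\mid a).$$
By Theorem 3, the last term has mean tending to zero. This proves the claim for the random level.

The density of $a$ is bounded below on $\mathcal I$, and $\alpha\le e^{4\eta}a$ there. Hence
$$\limsup\int_{\mathcal I}\{\mathrm{FDR}_{\rm BH}(a)-a\}_+\,da\le(e^{4\eta}-1)|\mathcal I|.$$
For small $\eta$, cover $[\eta,e^{-4\eta}]$ by finitely many such intervals with disjoint interiors. Bound the integrand by one elsewhere, and let $\eta\downarrow0$. The claim about exceptional levels follows from Markov's inequality. $\square$

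### Proof of Proposition 1

First fix $r\ge2$. There are $q=m(2m-1)$ pairs, of which $m$ are non-null and have $p$-values tending to zero. Group the null pairs by the symmetric difference of their two index sets. This gives $m$ groups of $2(m-1)$ pairs each.

Put $\chi_S=\prod_{j\in S}U_j$, with sample mean $\bar\chi_S$. Every statistic in group $S$ equals $n\bar\chi_S^2+o_p(1)$. This remains true with sample medians. Indeed, for an independent pair, the standard expansion of the empirical copula at $(1/2,1/2)$ gives the lower-left count as
$$\frac n4+\sum_k\{I(Y_{ki}\le0)-\tfrac12\}\{I(Y_{kj}\le0)-\tfrac12\}+o_p(\sqrt n).$$
The upper limit on the threshold in the procedure of Xie and Li tends to infinity, so for fixed $r$ it is eventually inactive.

The functions $\chi_S$ are orthonormal. The group $p$-values therefore converge jointly to independent uniforms, and with probability tending to one BH rejects only whole groups. Rejecting a group gives
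$$\mathrm{FDP}\ge\frac{2(m-1)}{3m-2}>\frac12.$$
In the limit, some group is rejected whenever a group $p$-value is below $am/q$. This has probability $1-\{1-a/(2m-1)\}^m\ge1-e^{-a/2}$.

A diagonal argument lets $r\to\infty$ with $p\le n$. Finally, all label margins equal $1/2$ and $\Gamma(\pi)=1/(2m-1)\to0$. $\square$

### Proof of Corollary 2

Condition on the fitted cut points. Put $g_{is}(\boldsymbol X)=\mathsf P(A_i=s\mid\boldsymbol X)-(\tau_s-\tau_{s-1})$. The density bound gives $\mathsf Eg_{is}^2\le C\delta_n^2$, so C1 holds when $\delta_n$ is small. For a null pair $f=(i,j)$,
$$|\pi_f(s,t)-\pi_i(s)\pi_j(t)|=|\operatorname{Cov}(g_{is},g_{jt})|\le C\delta_n^2.$$
Thus $\Delta\le C\delta_n^2$ and $\Gamma(\pi)\le C\delta_n^4+(D-1)(1-|\mathbb H_0|/q)$.

By C4, there is a nonrandom sequence of order $o[\{n\log(np)\}^{-1/4}]$ that bounds $\delta_n$ with probability tending to one. On that event, apply Theorem 1 and, under the additional conditions, Theorem 3 and Corollary 1. The complementary event contributes $o(1)$, since the FDP is at most one. $\square$

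## Appendix B. Proofs of the Lemmas

*Proof of Lemma 1.* The first claim is trivial if $\rho_K(y)=1/q$. Otherwise, let $r$ attain the maximum in (1), so that $r\ge q\rho_K(y)\ge qe^{-L}$. For large $L$, we have $G(4L)\le a_0e^{-L}\le ar/q$. Replacing $y_{(r)}$ by $v=y_{(r)}\wedge2\sqrt L$ therefore leaves the $r$th term of (1) unchanged.

Put $r^*=\lceil(1-\delta)r\rceil$. The hypothesis and (A.1) give
$$G\{(y^*_{(r^*)})^2\}\le G(v^2)\exp(C\zeta\sqrt L).$$
The term of rank $r^*$ for $y^*$ is thus at least $(1-\delta)^{K+1}\exp(-CK\zeta\sqrt L)$ times the term of rank $r$ for $y$. This proves the first claim.

For the second claim, take $\delta=0$ to obtain the lower bound. If $\rho_K(y^*)>\rho_K(y)$, then also $\rho_K(y^*)\ge e^{-L}$, and we may interchange the two vectors. $\square$

*Proof of Lemma 2.* If $\|W\|^2\ge t$, some cell count differs from its mean by at least $u\sqrt{nt}/D$. Each count is hypergeometric with at most $n$ draws. Hoeffding's inequality and a union bound give (i).

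The probability of a table with counts $N_{st}$ is proportional to $1/\prod_{s,t}N_{st}!$. Put $m_{st}=n\mu_i(s)\mu_j(t)$. The sum $\sum N_{st}\log m_{st}$ depends only on the margins. For $\|x\|^2\le\ell$, Taylor expansion gives
$$\sum_{s,t}N_{st}\log(N_{st}/m_{st})=\|x\|^2/2+O(\ell^{3/2}/\sqrt n).$$
By Stirling's formula, $\mathsf P(W=x)$ is therefore proportional to $\{1+o(1)\}\varphi(x)$, uniformly in this range.

In the coordinates (A.2), the integer arrays with the given margins form a translated lattice. It is generated by the $d$ elementary $2\times2$ moves that involve the last row and column, each of length $O(n^{-1/2})$. For large $n$, all lattice points with $\|x\|^2\le\ell$ have positive counts. Let $\mathcal C_x$ be the corresponding translates of a half-open fundamental parallelepiped. Then
$$\mathsf P(W=x)=\{1+o(1)\}\,\beta\int_{\mathcal C_x}\varphi,$$
where $\beta$ does not depend on $x$. These sets have total Gaussian mass $1-o(1)$. Summing over $x$ gives $\beta\le1+o(1)$, which proves (ii). $\square$

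*Proof of Lemma 3.* Let $\lambda\in[-\Delta,\Delta]$ be the log ratio of the first density to the second for one draw. Hoeffding's lemma gives
$$0=\log\mathsf E_1e^{-\lambda}\le-\mathsf E_1\lambda+\Delta^2/2.$$
The total log likelihood ratio thus has mean at most $n\Delta^2/2$ under the first law. By Hoeffding's inequality, it exceeds $\varepsilon$ with probability at most $1/(nq)$. Bound $V$ by $M$ on that event, and change measure on its complement. $\square$

*Proof of Lemma 4.* Put $F(v)=\log\{R_{e^v}(y)\vee1\}$ for $v\ge\log a_0$, and extend $F$ as a constant to the left. This function is nondecreasing, with total increase at most $L$.

Suppose that the inequality in (1) is strict at $a=e^v$ for some $K\ge K_0$. Let $r$ attain the maximum, and put $v^*=\log(qP_{(r)}/r)$. Then $v^*>v$ and
$$F(v^*)\ge\log r>F(v)+K_0(v^*-v).$$
Hence $v$ lies in an open interval $\mathcal I$ with $dF(\mathcal I)>K_0|\mathcal I|$. Any compact set of such points is covered by finitely many of these intervals. In a minimal subcover, each point belongs to at most two intervals. Their total length is therefore at most $2L/K_0$, and inner regularity of Lebesgue measure completes the proof. $\square$

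## References

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B* 57, 289–300.

Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* 29, 1165–1188.

Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. *Electron. J. Stat.* 2, 963–992.

Cai, T. T. and Liu, W. (2016). Large-scale multiple testing of correlations. *J. Amer. Statist. Assoc.* 111, 229–240.

Dobriban, E. (2026). The Benjamini–Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.

Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. *Ann. Statist.* 50, 3091–3118.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

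Ignatiadis, N., Wang, R. and Ramdas, A. (2024). Compound e-values and empirical Bayes. arXiv:2409.19812.

Lee, J. and Ren, Z. (2024). Boosting e-BH via conditional calibration. arXiv:2404.17562.

Lei, L. (2026). How much can Gaussian dependence inflate the Benjamini–Hochberg procedure's FDR? arXiv:2607.14812.

Liu, W. (2013). Gaussian graphical model estimation with false discovery rate control. *Ann. Statist.* 41, 2948–2978.

Luo, Y., Fithian, W. and Lei, L. (2024). Estimating the FDR of variable selection. arXiv:2408.07231.

Nguyen, D. T. and Fithian, W. (2025). Controlling the false discovery rate under a non-parametric graphical dependence model. arXiv:2506.24126.

Petersen, L. and Hansen, N. R. (2021). Testing conditional independence via quantile regression based partial copulas. *J. Mach. Learn. Res.* 22. arXiv:2003.13126.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48, 1514–1538.

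Shang, Z. and Guo, W. (2026). A dimension-free bound on the FDR of the Benjamini–Hochberg procedure under slowly decaying Gaussian correlations. arXiv:2611.32898.

Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. *J. R. Stat. Soc. B* 84, 822–852.

Wei, Z. (2026). Uniform FDR consistency of the Benjamini–Hochberg procedure under Gaussian dependence. arXiv:2611.40273.

Xie, J. and Li, R. (2016). False discovery rate control for high-dimensional networks of quantile associations conditioning on covariates. arXiv:1609.04778.
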